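# Speed Limits of Time Governors on Curved Paths: A Square-Root Barrier and a 1:2 Resonance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time governor advances a reference point along a path only while the robot could safely settle on that point. Arslan showed that this rule is safe and convergent, and suggested feedforward control and accurate motion prediction as ways to make it faster. We determine how much they can achieve. Consider a fully actuated robot of order $n\ge2$ under proportional-and-higher-order-derivative (PhD) control with fixed stabilizing scalar gains. It starts from rest in a corridor of radius $\epsilon\to0$ around a smooth simple path of nonvanishing curvature. We prove that the travel time, minimized over all feedforward terms, predictions and timing laws, has order $\epsilon^{-1/2}$, with exactly one exception: a second-order robot whose characteristic roots have ratio $1:2$. For that robot the optimal order is $\epsilon^{-1/4}$ on nonparabolic paths in the plane and $\epsilon^{-1/3}$ on nonplanar paths in space. We find the sharp constants, which are integrals involving affine curvature and torsion, and attain them with Lipschitz time governors tuned to the path and the clearance. No convex motion prediction can exploit the exception. We also determine, up to constant factors, how the gain is lost when the roots are detuned.

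## I. Introduction

A robot in a narrow curved passage should move quickly and remain able to stop safely. The time governor of Arslan [1] enforces the second requirement in a simple way. It predicts the motion that would follow if the reference point were frozen, and moves the reference point only while that prediction is collision-free.

The guarantees in [1] do not concern speed. In its simulations, Vandermonde simplexes give faster motion than Lyapunov ellipsoids, and robots of higher order move more slowly. Higher-order reference derivatives and feedforward control are proposed there as a possible remedy. The proposal is natural, since without a governor, feedforward lets a fully actuated robot track a smooth path exactly at any speed.

In this paper, we show that under a governor, feedforward almost never changes how the optimal travel time scales with clearance. Feedforward vanishes when the reference point is frozen, so the stopping trajectory solves a fixed linear equation. To follow a bend, its lateral displacement must be nearly proportional to the square of its forward displacement. We show that exactly one tuning, up to time scale, allows this during sustained motion, and we solve the minimum-time problem for that tuning to leading order.

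### A. Motivation and Related Literature

*1) Time and Reference Governors:* Time governors have been extended to unicycles [4], [5]. Related schemes select a reference using motion prediction [2], directional metrics [6], predictive-control feasibility [7], or barrier functions [8]. These works establish safety and convergence properties. To our knowledge, none gives a clearance-dependent lower bound on the travel time of all governors.

*2) Feedback Motion Prediction:* Lyapunov ellipsoids and Vandermonde simplexes [2], [3] are convex outer bounds on the stopping trajectory, and the latter are modeled on Bézier control polygons. The least conservative test uses the trajectory itself, which is the idea behind maximal output admissible sets [9]. Our lower bounds hold even for that test.

*3) Limits of Path Following:* Known limits arise from unstable zero dynamics [10] or actuator bounds [11], [12]. Neither is present here. Our limit is the cost of remaining able to stop under a prescribed feedback law.

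*4) Geometric Approximation:* Freedom of parametrization raises the order of polynomial curve approximation [13]. In particular, parabolic arcs approximate convex plane curves to fourth order [14]. Asymptotic errors of quadratic splines are studied through affine geometry in [15], and Chebyshev error profiles are used for circular arcs in [16]. We borrow these ideas, together with the classical fact that a $1:2$ eigenvalue ratio is a quadratic resonance [17]. What is new is the analysis of which stopping arcs a moving robot can reach and sustain.

### B. Contributions and Organization of the Paper

Section II formulates the minimum-time problem for scalar-gain PhD control of order $n\ge2$ in a thin curved corridor. Section III proves the square-root barrier for every stable tuning but one (Theorem 1), and for convex predictions without exception (Proposition 1). Section IV gives the sharp travel time for the exceptional tuning (Theorem 2) and the effect of detuning (Proposition 2). Section V works out a circular corridor, and Section VI concludes.

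## II. Speed Limits of Time Governors: Problem Formulation

Let $p:[0,L]\to\mathbb R^d$, $d\ge2$, be an injective $C^\infty$ path of unit speed, with curvature $\kappa=|p''|>0$ everywhere. We extend $p$ slightly beyond both ends, keeping these properties. The free space is
$$\mathcal F=\{y\in\mathbb R^d:\operatorname{dist}(y,p([0,L]))\le\epsilon\}.$$
This is the smallest free space in which $p$ has clearance $\epsilon$, so our upper bounds apply in every such environment.

The robot has order $n\ge2$ and state $\mathbf x=(x,\dot x,\dots,x^{(n-1)})$. It obeys
$$x^{(n)}=-\sum_{j=1}^{n-1}a_jx^{(j)}-a_0\,(x-p(s))+w,\tag{1}$$
where $w$ is the feedforward. The gains are real scalars, and
$$P(\lambda)=\lambda^n+\sum_{j=0}^{n-1}a_j\lambda^j=\prod_{j=1}^n(\lambda+\mu_j),\qquad \operatorname{Re}\mu_j>0 .$$
Repeated and complex roots are allowed. We call $P$ **resonant** if $n=2$ and $P(\lambda)=(\lambda+\mu)(\lambda+2\mu)$ for some $\mu>0$.

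Throughout, $\epsilon$ is sufficiently small. Constants $C,c$ and the estimates $O(\cdot)$, $o(\cdot)$ may depend on $p$, $P$ and explicitly fixed parameters. They are uniform over motions.

**Definition 1** *(Stop-Safe Motion).* A *motion* is a solution of (1) that starts at rest at $p(0)$ with $s(0)=0$, where

i) $s:[0,\infty)\to[0,L]$ is nondecreasing and locally absolutely continuous;

ii) $w$ is locally integrable and vanishes almost everywhere on $\{\dot s=0\}$.

The *stopping trajectory* $X_t(\tau)$, $\tau\ge0$, is the solution of (1) from state $\mathbf x(t)$ with $s$ frozen at $s(t)$ and $w=0$. The motion is *stop-safe* if $X_t(\tau)\in\mathcal F$ for all $t,\tau\ge0$.

The controllers of [1] are $w=0$ and $w=a_1p'(s)\dot s$. Definition 1 also covers feedforward of all higher reference derivatives, and every nonlinear control law that reduces to the PhD law when $\dot s=0$.

**Definition 2** *(Optimal Travel Time).* The travel time $T$ of a motion is the first time at which $s\ge L-\epsilon$ and $|x-p(L)|\le\epsilon$. Its infimum over stop-safe motions is $T^*(\epsilon)$.

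A *motion prediction* is any set $\mathcal M(\mathbf x,s)$ containing the stopping trajectory. A motion is *governed* by $\mathcal M$ if $\mathcal M(\mathbf x(t),s(t))\subseteq\mathcal F$ for almost every $t$ with $\dot s(t)>0$. The governor of [1] has this property for all values of its gains.

**Lemma 1** *(Governed Motion Is Stop-Safe).* *Every governed motion is stop-safe. If the prediction is convex, then the closed convex hull of $X_t([0,\infty))$ lies in $\mathcal F$ for every $t$.*

*Proof.* In either case, let $\mathcal T$ be the set of times at which the asserted inclusion holds. It is closed and contains $0$, and $\dot s=0$ almost everywhere outside it. Suppose $t\notin\mathcal T$, and let $t_0=\max(\mathcal T\cap[0,t])$. On $[t_0,t]$, $s$ is constant and $w=0$ almost everywhere. Hence $X_t(\tau)=X_{t_0}(\tau+t-t_0)$, which gives $t\in\mathcal T$, a contradiction. ∎

Thus $T^*$ bounds every such governor from below. For upper bounds we use
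$$w=\psi(s)\dot s,\qquad \dot s=\min\big\{\bar v(s),\ k_1\,d_{\mathcal F}(\mathbf x,s),\ k_2(L-s)\big\},\tag{2}$$
where $d_{\mathcal F}(\mathbf x,s)$ is the distance from the stopping trajectory to $\mathbb R^d\setminus\mathcal F$. This is the governor of [1] with exact prediction, a speed cap $\bar v$, and a designed feedforward vector $\psi$. We let $\bar v,\psi,k_1,k_2$ depend on $p$ and $\epsilon$. Some dependence is necessary, because $d_{\mathcal F}\le\epsilon$ forces $T\ge(L-\epsilon)/(k_1\epsilon)$.

**Lemma 2** *(Realization by a Time Governor).* *Let $\bar v>0$ and $\psi$ be Lipschitz on $[0,L]$. Suppose the nominal motion $\dot s=\bar v(s)$, $w=\psi(s)\dot s$ reaches $s=L$ at time $T_0$, and its stopping trajectories all stay within $\epsilon'<\epsilon$ of $p([0,L])$. Then, for large $k_1,k_2$, the closed loop (1)–(2) is Lipschitz, its motion is stop-safe and converges to the end of the path, and $T\le T_0+C\log(1/\epsilon)$.*

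*Proof.* The stopping trajectory depends linearly on $(\mathbf x,p(s))$, with coefficients bounded in $\tau$. So $d_{\mathcal F}$ and the closed loop are Lipschitz. Lemma 1 gives stop-safety.

The parameter increases to a limit $s_\infty$, and $w$ is integrable, so the state converges to rest at $p(s_\infty)$. If $s_\infty<L$, then $\dot s$ has a positive limit, which is impossible.

Take $k_1\ge\max\bar v/(\epsilon-\epsilon')$ and put $\zeta=\max\bar v/k_2$. The nominal motion solves (2) until the time $t_1\le T_0$ at which $s=L-\zeta$. Afterwards, $x(t_1+\tau)-X_{t_1}(\tau)$ is the response of a stable system to one input bounded by $a_0\zeta$ and another of $L^1$ norm at most $\zeta\max|\psi|$. For large $k_2$, both this response and $\zeta$ are at most $\epsilon/3$. Since $\mathcal F$ is bounded, $|X_{t_1}(\tau)-p(L-\zeta)|\le Ce^{-c\tau}$, and the bound on $T$ follows. ∎

We will use coordinates attached to a path point $p(s)$. Let $\mathbf t=p'(s)$ and $\mathbf n=p''(s)/\kappa$, and write points as $p(s)+\xi\mathbf t+y$ with $y\perp\mathbf t$. In a ball whose radius does not depend on $s$, the extended path is a graph
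$$y=f(\xi)=f_2\xi^2+f_3\xi^3+f_4\xi^4+O(|\xi|^5),\qquad f_2=\tfrac\kappa2\mathbf n .$$
For a small enough $\delta_0>0$ we have $|f'|\le1$ on $[-2\delta_0,2\delta_0]$. Comparison with a nearest path point then gives
$$p(s)+\xi\mathbf t+y\in\mathcal F,\quad|\xi\mathbf t+y|\le\delta_0\quad\Longrightarrow\quad|y-f(\xi)|\le2\epsilon .\tag{3}$$

## III. Speed Limits of Time Governors: General PhD Control

In this section we show that, without resonance, safe states that are much faster than $\sqrt\epsilon$ cannot be reached from rest.

### A. Stopping Trajectories That Follow a Bend

Let $D$ denote differentiation. Let $V$ be the complex solution space of $P(D)\eta=0$ on $[0,\infty)$, with the supremum norm. For a motion, put
$$Y_t=X_t-p(s(t))\in V^d .$$
This is continuous in $t$, with $Y_0=0$ and $Y_t^{(j)}(0)=x^{(j)}(t)$ for $1\le j\le n-1$.

**Lemma 3** *(Solutions Whose Squares Are Solutions).* *If $P$ is not resonant, it has monic complex divisors $Q_1,Q_2$ of degree at most $n-2$ such that the spaces $W_i=\ker Q_i(D)$ satisfy $W_1\cap W_2=\{0\}$ and*
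$$\{\eta\in V:\eta^2\in V\}\subseteq W_1\cup W_2 .$$

*Proof.* Order $\mathbb C$ by real part and then by imaginary part. This total order is compatible with addition. Label the rates so that $0\prec\mu_1\preceq\dots\preceq\mu_n$. Let $Q_1=\prod_{j\le n-2}(\lambda+\mu_j)$. Let $Q_2=\lambda+\mu_{n-1}$ if $n\ge3$ and $e^{-\mu_{n-1}\tau}\notin W_1$, and let $Q_2=1$ otherwise. The degree and intersection claims are immediate.

Let $\eta=\sum_\nu c_\nu(\tau)e^{-\nu\tau}\ne0$, with polynomials $c_\nu$, satisfy $\eta,\eta^2\in V$. Let $\nu$ be its largest rate. The rate $2\nu$ occurs in $\eta^2$ with coefficient $c_\nu^2\ne0$, so $2\nu$ is one of the $\mu_j$.

If $\nu\prec\mu_{n-1}$, then $\eta\in W_1$. Otherwise $\nu=\mu_{n-1}$ and $2\nu=\mu_n$. The root $-\mu_n$ is then simple, so $c_\nu$ is constant. If $\eta$ had a second largest rate $\nu'$, then $\nu+\nu'$ would occur in $\eta^2$ with coefficient $2c_\nu c_{\nu'}\neq0$. This is impossible, because $\mu_{n-1}\prec\nu+\nu'\prec\mu_n$.

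Hence $\eta$ is a multiple of $e^{-\mu_{n-1}\tau}$. If $n=2$, then $3\mu_1=a_1$ is real and $P$ is resonant. So $n\ge3$, and $\eta\in W_1\cup W_2$. ∎

The degree bound $n-2$ matters because it leaves a relation among the state variables $\dot x,\dots,x^{(n-1)}$ in which $w$ does not appear.

**Lemma 4** *(Forced Braking).* *Let $Q$ be a monic divisor of $P$ of degree $k\le n-2$, and let $W=\ker Q(D)$. There are $\theta>0$ and $M\ge1$ such that every motion with $\operatorname{dist}(Y_t,W^d)\le\theta\|Y_t\|$ on $[t_0,t_1]$ satisfies $\|Y_{t_1}\|\le M\|Y_{t_0}\|$.*

*Proof.* If $k=0$, any $\theta<1$ forces $Y_t=0$. Otherwise, let $\Gamma Y=(Y'(0),\dots,Y^{(k)}(0))$. This map is injective on $W^d$. Indeed, $\Gamma Y=0$ says that $Y'\in W^d$ has zero initial data, so $Y$ is constant and therefore zero. For small $\theta$, the vector
$$\mathbf z(t)=\Gamma Y_t=(\dot x,\dots,x^{(k)})(t)$$
thus satisfies $c\|Y_t\|\le|\mathbf z(t)|\le C\|Y_t\|$, with constants independent of $\theta$.

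Since $k+1\le n-1$, we have $Q(D)\dot x(t)=(Q(D)Y_t')(0)$. The right side is a linear function of $Y_t$ that vanishes on $W^d$. Therefore
$$\dot{\mathbf z}=(\mathbf C_Q\otimes I)\mathbf z+O(\theta|\mathbf z|),$$
where $\mathbf C_Q$ is the companion matrix of $Q$. This matrix is Hurwitz. For small $\theta$, a fixed positive definite Hermitian Lyapunov form is nonincreasing along $\mathbf z$, which proves the claim. ∎

### B. The Square-Root Barrier

**Theorem 1** *(Square-Root Barrier).* *In the setting of Section II, suppose $P$ is not resonant. Then every stop-safe motion satisfies $|\dot x(t)|\le C\sqrt\epsilon$ for all $t$, and*
$$c\,\epsilon^{-1/2}\le T^*(\epsilon)\le C\epsilon^{-1/2}.$$
*The upper bound is attained by (2) with no feedforward.*

*Proof. Lower bound.* Choose $\theta$ and $M$ so that Lemma 4 holds for both $W_1$ and $W_2$, and no unit vector is within $\theta$ of both $W_1^d$ and $W_2^d$. We claim that there are $K,\delta_1>0$ such that every stop-safe motion satisfies
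$$K\sqrt\epsilon\le\|Y_t\|\le\delta_1\quad\Longrightarrow\quad\operatorname{dist}(Y_t,W_1^d\cup W_2^d)\le\theta\|Y_t\|.\tag{4}$$

If not, there is a sequence of counterexamples $Y=\xi\mathbf t+y$ with $\delta=\|Y\|\to0$ and $\epsilon/\delta^2\to0$. By (3),
$$y=\tfrac\kappa2\xi^2\mathbf n+O(\delta^3+\epsilon).$$
Pass to a subsequence along which the base points converge and $\xi/\delta\to\eta\in V$. Then $Y/\delta\to\eta\mathbf t$. The functions $2\,\mathbf n\cdot y/(\kappa\delta^2)$ belong to $V$ and converge uniformly to $\eta^2$, so $\eta^2\in V$. Lemma 3 gives $\eta\mathbf t\in W_1^d\cup W_2^d$, a contradiction. This proves (4).

Let $2MK\sqrt\epsilon\le\delta_1$, and suppose $\|Y_t\|$ reaches $2MK\sqrt\epsilon$. Since $Y_0=0$, there is an interval $[t_0,t_1]$ on which $\|Y_t\|$ goes from $K\sqrt\epsilon$ to $2MK\sqrt\epsilon$ and stays between these values. By (4) and connectedness, $Y_t/\|Y_t\|$ stays within $\theta$ of the same $W_i^d$ throughout. Lemma 4 gives $\|Y_{t_1}\|\le MK\sqrt\epsilon$, a contradiction.

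Hence $|\dot x|=|Y_t'(0)|\le C\sqrt\epsilon$. The robot must travel at least $|p(L)-p(0)|-\epsilon$, so $T\ge c\epsilon^{-1/2}$.

*Upper bound.* Let $H$ be the impulse response of $a_0/P$. Then $\int_0^\infty H=1$ and $|H(u)|\le Ce^{-3c_0u}$ for some $c_0>0$. For $0<c_1\le c_0$, take $\psi=0$ and
$$\bar v(s)=c_1\min\{\sqrt\epsilon,\ s+\epsilon,\ L-s+\epsilon\}.$$
Extend the nominal parameter by $s(t)=0$ for $t<0$. Since $\bar v$ is $c_1$-Lipschitz, $s(t)-s(t-u)\le ue^{c_0u}\bar v(s(t))$ for $u\ge0$. Also,
$$X_t(\tau)=\int_0^\infty H(u)\,p\big(s(\min\{t,t+\tau-u\})\big)\,du .$$
Taylor expansion at $s=s(t)$ gives a number $\xi=O(\bar v(s))$ such that
$$X_t(\tau)=p(s)+\xi p'(s)+O(\bar v(s)^2)=p(s+\xi)+O(\bar v(s)^2),$$
with constants independent of $c_1$. For a small fixed $c_1$, we have $s+\xi\in[-\epsilon/4,L+\epsilon/4]$, and the last error is at most $\epsilon/4$. Lemma 2 applies with $\epsilon'=\epsilon/2$ and $T_0=\int_0^L ds/\bar v=O(\epsilon^{-1/2})$. ∎

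Theorem 1 is not a bound on the set of safe states. For roots $-1,-2,-3$, the curve $\sum_{j=0}^3p^{(j)}(s)(-ve^{-\tau})^j/j!$ is a stopping trajectory. At an interior point $s$ it lies within $O(v^4)$ of the path. Safe states with speed of order $\epsilon^{1/4}$ therefore exist, but no governor can reach them from rest.

**Proposition 1** *(Barrier for Convex Predictions).* *For every $P$ in Section II, resonant or not, a motion governed by a convex prediction satisfies $|\dot x|\le C\sqrt\epsilon$ and $T\ge c\epsilon^{-1/2}$.*

*Proof.* By Lemma 1, the segment from $p(s(t))$ to $X_t(\tau)$ lies in $\mathcal F$. Take a point of it with displacement $\xi\mathbf t+y$ of norm at most $\delta_0$. Applying (3) to this displacement and to its half gives $|f(\xi)-2f(\xi/2)|\le6\epsilon$. The left side is $\kappa\xi^2/4+O(|\xi|^3)$. After decreasing $\delta_0$, we get $\xi=O(\sqrt\epsilon)$ and $y=O(\epsilon)$. The segment therefore never reaches length $\delta_0$, and $\|Y_t\|\le C\sqrt\epsilon$. Both claims follow as in Theorem 1. ∎

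## IV. Speed Limits of Time Governors: Resonant PD Control

In this section we treat $P=(\lambda+\mu)(\lambda+2\mu)$. Travel times scale as $1/\mu$, so the proofs take $\mu=1$. With $z=e^{-\tau}$, a stopping trajectory is a quadratic arc
$$X(z)=p(s)+\mathbf az+\mathbf bz^2,\quad 0\le z\le1,\qquad x=X(1),\quad\dot x=-X'(1).\tag{5}$$

### A. Quadratic Arcs in a Thin Corridor

Put $m=4$ if $d=2$, and $m=3$ if $d\ge3$. Define a smooth normal field along the path by
$$\mathbf A=\begin{cases}\Big(\dfrac{\kappa^3}8+\dfrac{\kappa''}{24}-\dfrac{5\kappa'^2}{72\kappa}\Big)\mathbf n,&d=2,\\[2mm] \tfrac16\big(p'''-(p'''\cdot\mathbf t)\mathbf t-(p'''\cdot\mathbf n)\mathbf n\big),&d\ge3.\end{cases}$$
For $d=2$, $|\mathbf A|$ is $\kappa^{5/3}/8$ times the absolute equiaffine curvature, and $\mathbf A\equiv0$ exactly for parabolas. For $d\ge3$, $|\mathbf A|$ is $\kappa/6$ times the absolute torsion, and $\mathbf A\equiv0$ exactly for planar paths.

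Expanding $p$ shows that $f_3$ is the part of $p'''/6$ orthogonal to $\mathbf t$, so $f_3\cdot\mathbf n=\kappa'/6$. In the plane, $f_4=(\kappa''+3\kappa^3)\mathbf n/24$. For $\xi(z)=\alpha z+\beta z^2$, set
$$g(z)=\sum_{j=2}^mf_j\,\xi(z)^j=\sum_{j=2}^{2m}g_jz^j,\qquad\gamma=\beta+\frac{\kappa'}{6\kappa}\alpha^2 .$$
Collecting powers of $z$ gives
$$\begin{aligned}m=3:&\quad g_3=\kappa\alpha\gamma\,\mathbf n+\alpha^3\mathbf A,&&g_4=f_2\beta^2+3f_3\alpha^2\beta,\\ m=4:&\quad g_3=\kappa\alpha\gamma\,\mathbf n,&&g_4=\alpha^4\mathbf A+\big(\tfrac\kappa2\gamma^2+\tfrac{\kappa'}3\alpha^2\gamma\big)\mathbf n .\end{aligned}\tag{6}$$

**Lemma 5** *(Size of Safe Arcs).* *Fix a compact interval $J\subset(0,L)$ on which $\mathbf A\neq0$. For $s\in J$, write $\mathbf az+\mathbf bz^2=\xi(z)\mathbf t+y(z)$ and $\delta=|\mathbf a|+|\mathbf b|$.*

*i) There is $\delta_1>0$ such that, if $\delta\le\delta_1$ and $|y-f(\xi)|\le\epsilon'\le1$ on $[0,1]$, then $\delta^m$, $\beta^2$ and all coefficients of $y-g$ are $O(\epsilon')$.*

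*ii) If the arc (5) lies in $\mathcal F$, these quantities are $O(\epsilon)$, with no assumption on $\delta$.*

*Proof.* i) Let $\rho=\epsilon'+\delta^{m+1}$. The polynomial $y-g$ has bounded degree and is $O(\rho)$ on $[0,1]$, so its coefficients are $O(\rho)$. Since $y$ is quadratic, $g_3,g_4=O(\rho)$.

If $m=3$, the component of $g_3$ along $\mathbf A$ gives $\alpha^3=O(\rho)$. Then $g_4$ gives $\beta^2=O(\rho+\alpha^4)=O(\rho)$.

If $m=4$, we have $\alpha\gamma=O(\rho)$, and hence $\alpha^4\mathbf A+\frac\kappa2\gamma^2\mathbf n=O(\rho)$. Multiplying by $\alpha^2$ yields $\alpha^6=O(\rho\alpha^2+\rho^2)$, so $\alpha^4=O(\rho)$. It follows that $\gamma^2$ and $\beta^2$ are $O(\rho)$.

In both cases, the normal parts of $\mathbf a,\mathbf b$ are $O(\delta^2+\epsilon')$. Thus $\delta^m\le C(\epsilon'+\delta^{m+1})$. For small $\delta_1$ the last term is absorbed, and $\rho=O(\epsilon')$.

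ii) Take $\delta_1\le\delta_0$. If $\delta\le\delta_1$, use (3) and part i). If $\delta>\delta_1$, replacing $z$ by $z_0z$ for a suitable $z_0\in(0,1)$ gives a safe arc with $\delta=\delta_1$. For small $\epsilon$, this contradicts part i). ∎

The sharp constant comes from an extremal polynomial. Let $\mathsf C_m$ be the Chebyshev polynomial of the first kind, and set
$$\ell_m=\cos\tfrac\pi{2m}+\cos\tfrac\pi m,\qquad\Lambda_m=2^{m-1}\ell_m^m,\qquad q(z)=\mathsf C_m\big(\ell_mz-\cos\tfrac\pi{2m}\big).$$
Thus $\Lambda_3=5+3\sqrt3$ and $\Lambda_4\approx56.61$. The polynomial $q$ has leading coefficient $\Lambda_m$ and satisfies $|q|\le1$ on $[0,1]$, $q(0)=0$ and $q'(1)=0$. The last two conditions reflect that the reference point is on the path and that the robot cannot drift sideways for long.

**Lemma 6** *(Chebyshev Certificate).* *There are a constant $\bar\omega$ and a continuous linear functional $\mathcal D$ on $C^1[0,1]$ with the following properties. On polynomials of degree at most $m$, $\mathcal D$ returns the coefficient of $z^m$. Whenever $\Phi(0)=0$,*
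$$|\mathcal D\Phi-\bar\omega\,\Phi'(1)|\le\Lambda_m\max_{[0,1]}|\Phi| .$$

*Proof.* There are points $0<z_1<\dots<z_{m-1}=1$ with $q(z_i)=(-1)^{m-i}$. Let $\mathcal D$ be the divided difference at the nodes $0,z_1,\dots,z_{m-2},1,1$. If $\Phi(0)=0$, then
$$\mathcal D\Phi=\sum_{i=1}^{m-1}\omega_i\Phi(z_i)+\bar\omega\,\Phi'(1).$$
With $\Pi(z)=z\prod_{j=1}^{m-2}(z-z_j)$, the weights are $\omega_i=1/(\Pi'(z_i)(z_i-1)^2)$ for $i\le m-2$, and $\omega_{m-1}=(1/\Pi)'(1)<0$. So $\omega_i$ has sign $(-1)^{m-i}$, and $\sum_i|\omega_i|=\mathcal Dq=\Lambda_m$. ∎

### B. Sharp Travel Time

**Theorem 2** *(Resonant Travel Time).* *In the setting of Section II, suppose $P=(\lambda+\mu)(\lambda+2\mu)$. Then*
$$\lim_{\epsilon\to0}\epsilon^{1/m}\,T^*(\epsilon)=\frac1\mu\int_0^L\Big(\frac{|\mathbf A(s)|}{\Lambda_m}\Big)^{1/m}ds .$$
*Governors of the form (2) attain $T^*(\epsilon)$ up to $o(\epsilon^{-1/m})$.*

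*Proof.* Write $h=\epsilon^{1/m}$ and $\Lambda=\Lambda_m$.

*Lower bound.* Take a stop-safe motion with $T<\infty$, and fix $J$ as in Lemma 5. The times at which $s\in J$ form an interval in $[0,T]$. Call its length $T_J$. Steps 1–3 take place in this interval, where Lemma 5 gives $\mathbf a,\mathbf b=O(h)$ and $\beta=O(\sqrt\epsilon)=O(h^{3/2})$.

*Step 1: The speed cannot drop abruptly.* Let $\pi(\cdot)$ be the parameter of the nearest path point. It is smooth near $p(J)$, with gradient $\mathbf t$ on the path. For $\sigma=\pi(x)$, equation (5) gives
$$s-\sigma=-\alpha+O(h^{3/2}),\qquad\dot\sigma=-\alpha+O(h^{3/2}).\tag{7}$$
Since $\dot s\ge0$, we get $\frac d{dt}(s-\sigma)\ge-(s-\sigma)-Ch^{3/2}$. Hence, for $t\ge t'$,
$$-\alpha(t)\ge-e^{-(t-t')}\alpha(t')-Ch^{3/2}.\tag{8}$$

*Step 2: Excess speed forces lateral drift.* Let $\mathbf u=\mathbf A/|\mathbf A|$. For points $Z$ near $p(J)$, define
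$$\phi(Z)=\mathbf u(\pi(Z))\cdot\big(Z-p(\pi(Z))\big).$$
The function $\Phi(z)=\phi(X(z))$ satisfies $\Phi(0)=0$, $|\Phi|\le\epsilon$ and $\Phi'(1)=-\frac d{dt}\phi(x(t))$.

On the path, $\phi$ vanishes and has gradient $\mathbf u$. So in the coordinates at $p(s)$, $\phi=N(\xi,y)\cdot(y-f(\xi))$, where $N$ is smooth and $N(0,0)=\mathbf u(s)$. In $C^1[0,1]$ we have $y-g=O(\epsilon)$, $f(\xi)-g=O(h^{m+1})$ and $N-\mathbf u(s)=O(h)$. Therefore
$$\Phi=\mathbf u(s)\cdot(y-g)+O(h^{m+1})\quad\text{in }C^1[0,1].$$

Suppose $-\alpha\ge\theta'h$ for a fixed $\theta'>0$. Since $g_3=O(\epsilon)$, (6) gives $\gamma=O(h^{m-1})$, and so $\beta=O(h^2)$. Then $g_j=O(h^j)$ for all $j$, and $\mathbf u\cdot g_m=|\mathbf A|\alpha^m+O(h^{m+1})$. Consequently $\mathcal D\Phi=-|\mathbf A|\alpha^m+O(h^{m+1})$, and Lemma 6 gives
$$|\mathbf A(s)|\,(-\alpha)^m\le\Lambda\epsilon+(-1)^m\bar\omega\,\frac d{dt}\phi(x)+O(h^{m+1}).\tag{9}$$

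*Step 3: The drift averages out.* Let $\alpha_-=\max\{-\alpha,0\}$. Fix $B>0$, and fix $\theta>0$ with $\theta^m\max|\mathbf A|\le\Lambda$. Consider a time window of length at most $B$.

Until the first time in the window at which $-\alpha\ge\theta h$, we have $|\mathbf A|\alpha_-^m\le\Lambda\epsilon$. From that time on, (8) gives $-\alpha\ge\frac12e^{-B}\theta h$, so (9) applies. Since $|\phi(x)|\le\epsilon$, the integral of $|\mathbf A|\alpha_-^m$ over the window is at most $\epsilon(\Lambda B+2|\bar\omega|+o(1))$. Summing over $\lceil T_J/B\rceil$ windows gives
$$\int|\mathbf A(s)|\alpha_-^m\,dt\le\epsilon\,(T_J+B)\big(\Lambda+2|\bar\omega|/B+o(1)\big).$$
By (7) and Hölder's inequality,
$$\int_J|\mathbf A|^{1/m}ds+o(1)=\int|\mathbf A(\sigma)|^{1/m}\dot\sigma\,dt\le h(T_J+B)\Big[\big(\Lambda+2|\bar\omega|/B\big)^{1/m}+o(1)\Big].$$

Sum this over finitely many disjoint intervals $J$, whose times $T_J$ add up to at most $T$. Let $\epsilon\to0$ and then $B\to\infty$. Finally, exhaust $\{s\in(0,L):\mathbf A(s)\ne0\}$ by such intervals. This proves the lower bound.

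*Upper bound.* We construct a nominal motion whose stopping arcs have the error profile $q$.

*Step 4: Timing.* Fix $\theta\in(0,1)$ and a smooth positive function $F$ with $(1-\theta)\Lambda F^m\ge|\mathbf A|$. Let $S_0'=1/F(S_0)$ with $S_0(0)=0$, and put $S(u)=S_0(\sqrt{u^2+\theta^2}-\theta)$. Then $S(0)=S'(0)=0$, $S''(0)>0$, and $S'>0$ for $u>0$. Moreover, $S$ reaches $L$ at some $\Theta\le\int_0^LF+\theta$. Set $\sigma(t)=S(ht)$ and $v=\dot\sigma$, so that
$$v=O(h),\qquad\dot v=O(h^2),\qquad|\mathbf A(\sigma)|v^m\le(1-\theta)\Lambda h^m.\tag{10}$$

*Step 5: Robot and reference point.* Write $\bar q(r)=(-1)^mq(1-r)/\Lambda=\sum_{j=0}^mq_jr^j$. Then $q_m=1$, $q_1=0$, $\bar q(1)=0$, and $|\bar q|\le1/\Lambda$ on $[0,1]$. Now use the coordinates at $p(\sigma)$, and define
$$x=p(\sigma)-q_0v^m\mathbf A,\qquad\beta=\gamma-\frac{\kappa'}{6\kappa}v^2,\qquad\gamma=\begin{cases}0,&m=3,\\q_3v^3(\mathbf A\cdot\mathbf n)/\kappa,&m=4.\end{cases}$$
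Let $p(s)$ be the point of the graph with tangential coordinate $v+\beta$. Then $s=\sigma+v+v^2G(\sigma,v)$ for a smooth function $G$, so
$$\dot s=hS'\,(1+O(h))+h^2S''\,(1+O(h)).$$
This is positive for small $h$. Indeed, $S''>0$ on an initial interval, and $S'$ has a positive lower bound on the rest. The robot starts at rest with $s=0$, and $s$ reaches $L$ at a time $T_0\le\Theta/h$. Hence
$$\bar v(s(t))=\dot s(t),\qquad\psi(s(t))=\frac{\ddot x+3\dot x+2(x-p(s))}{\dot s}$$
define smooth functions on $[0,L]$ whose nominal motion is $(x,s)$.

*Step 6: Safety.* With $r=1-e^{-\tau}$, the stopping trajectory is $x+r\dot x+r^2(p(s)-x-\dot x)$. By (10), $\dot x=v\mathbf t+O(h^{m+1})$. Up to $O(h^{m+1})$, its coordinates are therefore
$$\xi(r)=vr+\beta r^2,\qquad y(r)=-(1-r^2)q_0v^m\mathbf A+r^2f(v+\beta).$$
Since $\beta=O(h^2)$, we have $f(\xi(r))=\sum_{j=2}^mg_jr^j+O(h^{m+1})$. Equation (6) with $\alpha=v$ gives $g_j=q_jv^m\mathbf A+O(h^{m+1})$ for $3\le j\le m$. Thus
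$$\begin{aligned}y(r)-f(\xi(r))&=-v^m\mathbf A\Big[q_0(1-r^2)+\sum_{j=3}^mq_j(r^j-r^2)\Big]+O(h^{m+1})\\&=-v^m\mathbf A\,\bar q(r)+O(h^{m+1}).\end{aligned}$$
Since $|\beta|\le v/2$, the function $\xi$ is nondecreasing, and the graph points $(\xi(r),f(\xi(r)))$ lie on $p([\sigma,s])\subseteq p([0,L])$. By (10),
$$\operatorname{dist}\big(X_t(\tau),p([0,L])\big)\le(1-\theta)h^m+O(h^{m+1}).\tag{11}$$
Lemma 2 now gives $T\le\Theta/h+C\log(1/\epsilon)$. By the choice of $\theta$ and $F$, the bound $\int_0^LF+\theta$ on $\Theta$ can be made arbitrarily close to $\int_0^L(|\mathbf A|/\Lambda)^{1/m}ds$. ∎

The construction does not need large inputs. Along the nominal motion, $\ddot x=O(h^2)$ and $w=v\mathbf t+O(h^2)$.

### C. Sensitivity to Detuning

**Proposition 2** *(Width of the Resonance).* *Fix $\mu>0$ and a path as in Section II with $\mathbf A\not\equiv0$. For $P=(\lambda+\mu)(\lambda+(2+\Delta)\mu)$, uniformly in $|\Delta|\le\frac14$ and small $\epsilon$,*
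$$c\Big(\epsilon^{-1/m}+\sqrt{|\Delta|/\epsilon}\Big)\le T^*(\epsilon)\le C\Big(\epsilon^{-1/m}+\sqrt{|\Delta|/\epsilon}\Big).$$

*Proof.* Theorem 2 covers $\Delta=0$, so let $\Delta\ne0$. Put $h_*=\min\{\epsilon^{1/m},\sqrt{\epsilon/|\Delta|}\}$.

*Upper bound.* Steps 4–6 establish (11) for every small $h$. Use the same pair $(x,s)$, with $\psi$ recomputed for the new gains. The stopping trajectory becomes
$$p(s)+(x-p(s))z+(p(s)-x-\dot x)\frac{z^{2+\Delta}-z}{1+\Delta}.$$
Since $p(s)-x-\dot x=O(h^2)$, it differs from the resonant one by $O(|\Delta|h^2)$. Its distance to the path is thus $O(h^m+|\Delta|h^2)$, which is at most $\epsilon/2$ for $h=ch_*$ with $c$ small. Apply Lemma 2, whose constant is uniform over $|\Delta|\le\frac14$.

*Lower bound.* Fix a nondegenerate $J$ as in Lemma 5, and let $s\in J$. Write a safe stopping trajectory as
$$p(s)+\mathbf az+\mathbf bz^{2+\Delta}=p(s)+\xi\mathbf t+y,\qquad\xi=\alpha z+\beta z^{2+\Delta}.$$
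First assume that $\delta=|\mathbf a|+|\mathbf b|$ is at most a small constant. By (3), the normal parts of $\mathbf a,\mathbf b$ are $O(\delta^2+\epsilon)$. Replacing $z^{2+\Delta}$ by $z^2$ therefore changes $y-f(\xi)$ by $O(|\Delta|(\delta^2+\epsilon))$. Lemma 5 i) gives
$$\delta^m\le C(\epsilon+|\Delta|\delta^2).\tag{12}$$

We use the classical Müntz distance formula [18]. For distinct nonnegative exponents $\nu,\nu_1,\dots,\nu_k$, the $L^2[0,1]$ distance from $z^\nu$ to the span of the $z^{\nu_i}$ is
$$\frac1{\sqrt{2\nu+1}}\prod_{i=1}^k\frac{|\nu-\nu_i|}{\nu+\nu_i+1}.$$

The function $\mathbf n\cdot(y-\sum_{j=2}^mf_j\xi^j)$ is $O(\epsilon+\delta^{m+1})$. It contains $z^2$ with coefficient $-\kappa\alpha^2/2$. Its other exponents are $1$, $2+\Delta$, and boundedly many numbers in $[11/4,9]$. The formula gives $|\Delta|\alpha^2=O(\epsilon+\delta^{m+1})$.

Similarly, $\mathbf n\cdot(y-f_2\xi^2)=O(\epsilon+\delta^3)$ contains $z^{4+2\Delta}$ with coefficient $-\kappa\beta^2/2$, and its other exponents are smaller by at least $3/4$. So $\beta^2=O(\epsilon+\delta^3)$, and hence $\delta^2=O(\alpha^2+\epsilon)$.

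Combining these bounds with (12) and absorbing $\delta^{m+1}$ gives $\delta^m+|\Delta|\delta^2\le C\epsilon$, that is, $\delta\le Ch_*$. The subarc argument of Lemma 5 ii) removes the smallness assumption. Thus $|x-p(s)|+|\dot x|\le Ch_*$ while $s\in J$, and crossing $J$ takes time at least $c/h_*$. ∎

In particular, the resonant order persists when $|\Delta|=O(\epsilon^{1/2})$ in the plane and when $|\Delta|=O(\epsilon^{1/3})$ in space.

## V. Example: A Circular Corridor

For a circular arc of radius $R$ in the plane, $|\mathbf A|=1/(8R^3)$. By Theorem 2, the optimal average speed under resonant control is
$$\frac L{T^*(\epsilon)}\sim\mu\,(8\Lambda_4R^3\epsilon)^{1/4}\approx4.61\,\mu R^{3/4}\epsilon^{1/4}.$$

The loss caused by convex prediction is visible without taking a limit. The arc (5) is the quadratic Bézier curve with control points $x$, $x+\dot x/(2\mu)$ and $p(s)$. These are exactly the vertices of the Vandermonde simplex of [1].

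Center the circle at the origin. Let the robot move on it at speed $2\mu R\tan\vartheta$, with the reference point an angle $2\vartheta<\pi$ ahead. The middle control point is then the intersection of the two tangents, and lies $R(\sec\vartheta-1)$ outside the circle. The quartic $|X(z)|^2-R^2$ has double zeros at $0$ and $1$, so the stopping arc is farthest from the circle at $z=\frac12$. Its offset there is
$$\frac{R(1-\cos\vartheta)^2}{2\cos\vartheta}.$$
At speed $\mu R$, the simplex needs a clearance of about $0.118R$ to certify this state. The stopping trajectory itself needs about $0.0062R$.

## VI. Conclusions

We have determined the optimal clearance exponent for time-governed, scalar-gain PhD control of order at least two on smooth paths of nonvanishing curvature, apart from degenerate paths at resonance. Feedforward and exact prediction leave the exponent at $1/2$ unless the robot is second order and its roots have ratio $1:2$. That tuning has damping ratio $3/(2\sqrt2)\approx1.06$, close to the critical damping simulated in [1]. It lowers the exponent to $1/4$ on nonparabolic paths in the plane and to $1/3$ on nonplanar paths in space, and only a nonconvex prediction can realize this gain.

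On the degenerate paths, Theorem 2 gives only $T^*=o(\epsilon^{-1/m})$. We have not found the leading constant in Theorem 1. Our lower bounds do not cover matrix gains, gains scheduled along the path, or nonlinear stopping laws. For robots of order three or more, Theorem 1 shows that a better exponent requires changing the stopping law itself.
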